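# The Extension Problem for Monotone Nonexpansive Mappings Is Undecidable in Dimension Ten

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Two classical theorems allow finitely many values $F(p_i)=q_i$, prescribed at distinct points of $R^d$, to be interpolated as soon as they pass the obvious test. If $|q_i-q_j|\le |p_i-p_j|$, there is a nonexpansive interpolant on all of $R^d$ (Kirszbraun [5]). If $\langle p_i-p_j,q_i-q_j\rangle\ge0$, there is a monotone one (Debrunner and Flor [3]). Minty [10] traced both theorems to a single statement about one indefinite quadratic form.

The operators met in practice often obey two quadratic inequalities: they are monotone and also Lipschitzian. An extension theorem for this class is wanted in the worst-case analysis of iterative methods, where such theorems turn questions about all operators into finite problems. For gradients, an exact criterion was given by Taylor, Hendrickx and Glineur [14]. For general operators, Ryu, Taylor, Bergeling and Giselsson [12] showed that the two tests together are insufficient, and Rubbens, Hendrickx and Taylor [11] obtained stronger necessary conditions by adjoining auxiliary points.

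We show that there is no effective criterion. *No algorithm decides whether finitely many rational pairs lie on the graph of a monotone nonexpansive mapping of $R^{10}$ into itself.* This is so even when all the pairs but one are fixed. The same holds in higher dimensions, and for every combination of the usual quadratic conditions, with rational parameters, which neither degenerates nor reduces to a single condition (Corollary 1). We also show that polynomial inequalities cannot describe the extendable data even for three points in the plane. All these statements concern exact interpolation.

The proof rests on the biconvex sets of Aumann and Hart [2]. The set on which an extension agrees with an orthogonal projection is biconvex, and we prove a quantitative converse. We then make the biconvex hull of a finite set carry out a computation. The simulation of machines by piecewise affine maps is a familiar idea; see [6].

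## 2. Results

Let $R^{10}=U\times V$, where $U=V=R^5$, and put $P(u,v)=(0,v)$. A segment is *horizontal* if $v$ is constant on it, and *vertical* if $u$ is. A set is *biconvex* if it contains every horizontal or vertical segment whose ends it contains.

Write $\Delta p=p-p'$ and $\Delta F=F(p)-F(p')$. For $0\le\gamma<1$, let $\mathcal C_\gamma$ be the class of everywhere defined mappings such that, for all $p,p'$,

$$\langle\Delta p,\Delta F\rangle\ge\gamma|\Delta F|^2,\qquad \langle\Delta p,\Delta p-\Delta F\rangle\ge\gamma|\Delta p-\Delta F|^2. \tag{1}$$

For $\gamma=\frac12$ the second inequality says that $F$ is nonexpansive. Hence the class of monotone nonexpansive mappings lies between $\mathcal C_{1/2}$ and $\mathcal C_0$.

**Lemma 1.** *If $F\in\mathcal C_0$, the set $\{p:F(p)=Pp\}$ is closed and biconvex.*

*Proof.* We use a standard device from [9]. Suppose that

$$\langle F(w)-q,w-z\rangle\ge0\quad\text{for all }w. \tag{2}$$

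The second inequality of (1) gives $\langle F(z)-q,w-z\rangle\ge-|w-z|^2$. Taking $w=z-\frac12(F(z)-q)$, we get $F(z)=q$. Thus (2) is equivalent to $F(z)=q$. It follows that $F$ has a closed graph and convex level sets, and the same is true of $I-F$. Finally, $P$ is constant on horizontal segments and $I-P$ on vertical ones. ∎

For the converse, call $\rho:U\times V\to[0,1]$ a *gauge* if it has Lipschitz constant at most 1 and there are $R,\Lambda\ge1$ with the following properties. First, $\rho(u,v)=1$ when $|u|\ge R$ or $|v|\ge R$. Second,

$$\rho(z)\le\Lambda\max\{\rho(p),\rho(p')\} \tag{3}$$

whenever $z$ lies on a horizontal or vertical segment $[p,p']$.

**Lemma 2.** *Given a gauge $\rho$ and $0\le\gamma<1$, there is $c_0>0$ with the following property. Let $|u_0|,|v_0|\le R$ and $0<\delta\le1$, and suppose that $\rho\ge\delta$ on $U\times\{v_0\}$ and on $\{u_0\}\times V$. Then for $0<\lambda\le c_0\delta^8$ there is an $F\in\mathcal C_\gamma$ which agrees with $P$ wherever $\rho=0$ and satisfies*

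$$F(u_0,v_0)=P(u_0,v_0)+\lambda(u_0,-v_0).$$

*Proof.* The positive constants $c,C,C'$ below depend only on $R,\Lambda,\gamma$. The function $\sigma=\min(\rho,\delta)$ also satisfies (3). For a unit vector $e\in U$ and a real number $t$, put

$$m(e,t,v)=\inf\{\sigma(u',v):\langle e,u'\rangle\ge t\}.$$

This has Lipschitz constant at most 1 in $t$ and in $v$. It equals $\delta$ for $t\ge R$, and is at most $\sigma(u,v)$ for $t\le\langle e,u\rangle$. With $de$ the uniform probability measure on the unit sphere, define

$$G(u,v)=\int e\int_{-R}^{\max(\langle e,u\rangle,-R)}m(e,t,v)^8\,dt\,de.$$

Then $G=0$ wherever $\rho=0$. Since $m(e,t,v_0)=\delta$ identically, $G(u_0,v_0)=\delta^8u_0/5$. Moreover,

$$D_uG=\int_{\langle e,u\rangle>-R}m(e,\langle e,u\rangle,v)^8\,ee^T\,de. \tag{4}$$

Only the range $|t|\le R$ contributes to the dependence on $v$. Therefore $G$ is Lipschitzian, with $\|D_uG\|\le\sigma^8$ and $\|D_vG\|\le16R\sigma^7$ almost everywhere.

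We claim that

$$\langle\xi,D_uG\,\xi\rangle\ge c\sigma^{14}|\xi|^2\qquad(\xi\in U). \tag{5}$$

Fix $(u,v)$ with $s=\sigma(u,v)>0$. Let $K$ be the convex hull of $\{u':\sigma(u',v)\le s/(2\Lambda^5)\}$, a compact subset of the ball of radius $R$. By Carathéodory's theorem and (3), $\sigma(\cdot,v)\le s/2$ on $K$.

Suppose $K$ is nonempty. Its distance $\ell$ from $u$ is then at least $s/2$. Let $e_0$ be the unit vector pointing to $u$ from the nearest point of $K$. For $u'\in K$ we have $\langle e_0,u-u'\rangle\ge\ell$ and $|u-u'|\le\ell+2R$. Hence $\langle e,u-u'\rangle>0$ whenever $|e-e_0|<s/(5R)$. For these $e$,

$$\langle e,u\rangle>-R,\qquad m(e,\langle e,u\rangle,v)\ge s/(2\Lambda^5).$$

If $K$ is empty, the same two inequalities hold on a hemisphere. The integral of $\langle e,\xi\rangle^2$ over a cap of radius $r\le1$ on the unit sphere of $R^5$ is at least $cr^6|\xi|^2$. Thus (4) gives (5).

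Define $H:U\times V\to V$ in the same way, with $u$ and $v$ exchanged, and put

$$F(u,v)=(\epsilon G,\ v-\epsilon H),\qquad \epsilon=5\lambda/\delta^8.$$

This has the required values. At a point of differentiability let $\eta=\sigma^7\le1$, $\xi=(\xi_1,\xi_2)$, $g=DG\,\xi$ and $h=DH\,\xi$. Then

$$\begin{aligned}\langle\xi,DF\xi\rangle-\gamma|DF\xi|^2&=(1-\gamma)|\xi_2|^2+\epsilon\langle\xi_1,g\rangle+(2\gamma-1)\epsilon\langle\xi_2,h\rangle-\gamma\epsilon^2(|g|^2+|h|^2)\\ &\ge(1-\gamma)|\xi_2|^2+c\epsilon\eta^2|\xi_1|^2-C\epsilon\eta|\xi||\xi_2|-C\epsilon^2\eta^2|\xi|^2\\ &\ge\tfrac12(1-\gamma)|\xi_2|^2+c\epsilon\eta^2|\xi_1|^2-C'\epsilon^2\eta^2|\xi|^2.\end{aligned}$$

Since $\epsilon\le5c_0$, this is nonnegative if $c_0$ is small. By symmetry, the same estimate holds for $I-F=(u-\epsilon G,\epsilon H)$.

Thus $DF$ lies almost everywhere in the set of linear members of $\mathcal C_\gamma$, which is closed and convex. Mollifying $F$, integrating along segments and passing to the limit, we obtain (1). ∎

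The next lemma supplies a configuration to which both of the preceding ones apply.

**Lemma 3.** *There are a nonrecursive set $E$ of nonnegative integers, a finite set $S$ of rational points of $U\times V$, a gauge $\rho$ vanishing on $S$, a constant $c>0$, and an affine function $p(\tau)=(u(\tau),v(\tau))$ with rational coefficients and $u(\tau)\ne0$, such that for $\tau=2^{-n}$:*

(a) *if $n\in E$, every closed biconvex set containing $S$ contains $p(\tau)$;*

(b) *if $n\notin E$, then $\rho\ge c\tau$ on $U\times\{v(\tau)\}$ and on $\{u(\tau)\}\times V$.*

*Proof.* **Step 1. The machine.** Consider machines with finitely many states and two nonnegative integer counters. An instruction passes from a state $j$ to a state $j'$. In doing so it adds 1 to a counter, or subtracts 1 from a counter which is positive, or checks that a counter is zero. Several instructions may be applicable at once.

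Minsky [8] proved that for each partial recursive function $f$ there is a deterministic machine which, started with counters $(2^k,0)$, halts exactly when $f(k)$ is defined, and then has counters $(2^{f(k)},0)$. Take for $f$ the identity on a nonrecursive, recursively enumerable set. Precede the machine by a doubling loop which can produce any $(2^k,0)$. We obtain states $j_0,j_1$ such that

$$E=\{n:(j_1;n,0)\text{ can be reached from }(j_0;0,0)\}$$

is nonrecursive.

Encode the counters $(n_1,n_2)$ by $s=(2^{-n_1},2^{-n_2})$. An instruction then takes the form: *if $s\in\Omega$, replace $s$ by $Ds$.* Here $\Omega$ is $[0,1]^2$, or its part $s_i\le\frac12$, or its side $s_i=1$. Correspondingly, the diagonal matrix $D$ halves $s_i$, doubles $s_i$, or is $I$.

Let $Z_j$ consist of the codes reachable in state $j$, together with all points of $\{0,1,\frac12,\frac14,\dots\}^2$ having a zero coordinate. This set is compact. For each instruction from $j$ to $j'$,

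$$Z_j\cap\Omega\neq\emptyset,\qquad D(Z_j\cap\Omega)\subset Z_{j'},$$

and every point of $Z_j\setminus\Omega$ is at distance at least $\frac12$ from $\Omega$.

**Step 2. Tracks.** Write $u=(a,x)$ and $v=(b,y)$, with $x,y\in R^2$. We call $a,b$ the *labels* of a point and $(x,y)$ its *contents*. For the present the labels lie in spaces of large dimension; they will be brought into $R^3$ in Step 5. Call an affine map of $R^2$ *positive* if its linear part is diagonal with positive diagonal entries. Write $d(y,Y)$ for distance to a set.

A *horizontal track* consists of an injective affine function $a(t)$, $0\le t\le1$, a label $b_0$, affine maps $A_t=(1-t)A_0+tA_1$ with $A_1$ positive, and two nonempty compact sets $Y_0,Y_1\subset R^2$. We write

$$[t,y]=(a(t),A_ty;\ b_0,y).$$

For fixed $y$, these points form a horizontal segment. There are two kinds of track, each with a penalty function $w$.

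* In a *cone*, $A_0$ is constant, $Y_1\subset Y_0$, and a number $0<r<1$ is given. We put
$$w(t,y)=t\,d(y,Y_0)+(t-r)_+\,d(y,Y_1).$$
* In a *gate*, $A_0$ is positive, $Y_0\cap Y_1\ne\emptyset$, and $Y_1\setminus Y_0$ is empty or at positive distance from $Y_0$. We put
$$w(t,y)=(1-t)\,d(y,Y_0)+t\,d(y,Y_1).$$

The *section* at $t$, where $t>0$ in the case of a cone, is

$$\Gamma(t)=\{(A_ty,y):w(t,y)=0\}.$$

Its *plane* is $\{x=A_ty\}$. Vertical tracks are defined by exchanging $(a,x)$ with $(b,y)$. A horizontal and a vertical track are *joined* if they pass through a common pair of labels and have the same section there.

A *hub* $(A,Y)$ is a cone with $A_0=0$, $A_1=A$ linear, and $Y_0=Y_1=Y$. On a hub we mark as many distinct rational parameters as we need: *exits* in $(\frac12,\frac34)$ and *entrances* in $(\frac34,1)$. Hubs and gates will be called *main tracks*. Their *ports* are the exits and entrances, and those of the parameters $0,\frac12,1$ of a gate that are used below.

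**Step 3. Links.** Let two ports have sections $\Gamma,\Gamma'$. Suppose that a map

$$T(x,y)=(\theta x+x_0,\ \theta'y+y_0),\qquad0<\theta,\theta'<1,$$

with rational coefficients, carries the plane of $\Gamma$ onto that of $\Gamma'$, and carries $\Gamma$ into $\Gamma'$.

A *link* with map $T$ is a chain of six or seven cones, alternately horizontal and vertical. The first and last have directions opposite to those of the main tracks at the respective ports. Factor the first component of $T$ into homotheties, one for each horizontal cone, with rational centers and rational ratios in $(0,1)$. Factor the second likewise among the vertical cones.

Each cone is joined to its predecessor at $t=1$, where it has the same plane and section. This determines $A_1$ and $Y_1$. Its constant $A_0$ and its number $r$ are the center and ratio of its homothety, and it is joined to its successor at $t=r$. We take $Y_0=Y_1$, except in the last cone, where $Y_0$ is enlarged so that the section at $r$ is $\Gamma'$.

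**Step 4. The network.** Each port below is used by exactly one link. In the formulas, $t$ denotes the exit and $t'$ the entrance concerned.

To *supply* the end $0$ of a horizontal gate, when $A_0$ is linear and $Y_0$ is a possibly degenerate rectangle, introduce a horizontal hub $(A_0,2Y_0)$. For each vertex $z$ of $2Y_0$, link this hub to itself with map

$$\left(\frac{t'}{2t}x+\frac{t'}2A_0z,\ \frac{y+z}2\right). \tag{6}$$

Also link it to the end $0$ of the gate, with map $(x/(2t),y/2)$. A vertical gate is supplied symmetrically.

For each state $j$, take a horizontal hub $(I,Z_j)$. For each instruction $(j,\Omega,D,j')$, take the following two gates and supply their ends $0$.

| Gate | $A_0$ | $A_1$ | $Y_0$ | $Y_1$ |
|---|---|---|---|---|
| horizontal | $16D-I$ | $I$ | $\frac12\Omega$ | $\frac12Z_j$ |
| vertical | $2I-(8D)^{-1}$ | $(8D)^{-1}$ | $2D\Omega$ | $2D(Z_j\cap\Omega)$ |

Insert three links:

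* from hub $j$ to the end $1$ of the first gate, with map $(x/(2t),y/2)$;
* from the midpoint of the first gate to the end $1$ of the second, with map $(x/2,y/2)$;
* from the midpoint of the second gate to hub $j'$, with map $(t'x/2,y/2)$.

For $s\in Z_j\cap\Omega$, the contents at the six successive ports are

$$(ts,s),\quad(\tfrac s2,\tfrac s2),\quad(4Ds,\tfrac s2),\quad(2Ds,\tfrac s4),\quad(2Ds,2Ds),\quad(t'Ds,Ds). \tag{7}$$

The requirements on gates and links follow from these formulas and Step 1.

Finally, take a horizontal *output gate* with $A_0=A_1=I$ and $Y_0=Y_1=\frac12Z_{j_1}$. Link hub $j_1$ to each of its ends with map $(x/(2t),y/2)$. Its midpoint is not a port. On this gate put

$$p(\tau)=[\tfrac12,(\tfrac\tau2,\tfrac12)].$$

**Step 5. Labels.** For each horizontal main track, let $a(0),a(1),b_0$ be basis vectors not previously used. Treat vertical main tracks symmetrically.

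Along a link, the label $b$ changes once on each vertical cone, hence at least three times. Let its intermediate values be new basis vectors. This prescribes $b(1)$ and $b(r)$ on each vertical cone, and so determines $b(t)$. Do the same for $a$.

The *$b$-shadow* of a track is the set of its labels $b$, which is a point or a segment. The network has the following property, and the symmetric one for $a$.

(∗) *The $b$-shadows of different tracks can meet only at the label $b_0$ of a horizontal track $g$. Any other track whose $b$-shadow contains this label is joined to $g$.*

Indeed, the shadows of the main tracks are disjoint. A new coordinate belonging to a link is nonzero only on the shadows of one horizontal cone and its two vertical neighbors. These meet only at the new basis vector itself, since at least one of the neighbors involves a second new coordinate. The only points of a link's shadows at which all its new coordinates vanish are the labels of its ports. Such a label belongs to exactly one horizontal track: the main track if that is horizontal, and otherwise the cone attached to the port. In both cases, the vertical tracks through this label are joined to that horizontal track.

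Differences of points of two segments lie in a subspace of dimension at most 3. A generic rational linear map into $R^3$ is injective on each of finitely many such subspaces, and hence on the union of the shadows. Applying such maps to $a$ and $b$ preserves (∗). We now have $U=V=R^5$.

**Step 6. Proof of (a).** Let $S$ consist of the following points, with the symmetric convention for vertical tracks:

* on each cone, the points $[0,y]$ with $y$ a vertex of a rational square containing $Y_0$;
* on each supplying hub, a point $[1,z]$ with $z$ a vertex of its rectangle;
* on hub $j_0$, the point $[1,(1,1)]$.

Let $B\supset S$ be closed and biconvex. On a horizontal cone the points $[0,y]$ all have the same $u$, so they belong to $B$ for $y\in Y_0$. Consequently, if $[t,y]\in B$ and $y\in Y_0$, then $[t'',y]\in B$ for all $t''\le t$. The same holds on vertical cones. In particular, if $B$ contains a point of the section at the beginning of a link, it contains the image under $T$ at the end.

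Say that a hub *carries* $y\in Y_0$ if $[\frac34,y]\in B$. A point of $B$ in an entrance section is then carried, and a carried point appears in $B$ at every exit. The set carried by a supplying hub is closed and nonempty. By (6), it is invariant under the maps $y\mapsto(y+z)/2$. The images of the rectangle under these contractions cover it, so the carried set is dense and is therefore the whole rectangle.

Thus $B$ contains the entire section at the end $0$ of each supplied gate. By biconvexity and (7), if hub $j$ carries $s\in\Omega$, then hub $j'$ carries $Ds$. By induction, every reachable code is carried. If $n\in E$, then $B$ contains both ends of the segment through $p(2^{-n})$ on the output gate. This proves (a).

**Step 7. The gauge.** For a horizontal track $e$ and a point $p=(a,x;b,y)$, put

$$\Phi_e(t,p)=|a-a(t)|+|b-b_0|+|x-A_ty|+w(t,y),\qquad\rho_e(p)=\min_{0\le t\le1}\Phi_e(t,p).$$

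Define $\rho_e$ symmetrically for vertical tracks, and let $\rho_0=\min_e\rho_e$. These functions have a common Lipschitz constant $L$, and $\rho_0=0$ on $S$.

We work in an arbitrary fixed ball. The sign $\lesssim$ denotes inequality up to a factor depending only on this ball and the network. Since $a(t)$ is affine and injective, and $\Phi_e$ is Lipschitzian in $t$, comparison with a minimizing parameter gives

$$\Phi_e(t,p)\lesssim\rho_e(p)+|a-a(t)|. \tag{8}$$

We first show that each $\rho_e$ satisfies an inequality of the form (3). Take $e$ horizontal. For fixed $v$, the function $\Phi_e$ is jointly convex in $(t,u)$, so $\rho_e$ is convex in $u$. This settles horizontal segments.

Now let $p,p'$ have the same $u$, with $\rho_e\le\delta$ at both, and let $t$ be minimizing for $p$. By (8), $\Phi_e(t,p')\lesssim\delta$, so $|A_ty-A_ty'|\lesssim\delta$. Hence $|y-y'|\lesssim\delta$ on a gate, and $t|y-y'|\lesssim\delta$ on a cone. In either case $w(t,\cdot)\lesssim\delta$ on $[y,y']$. The other terms of $\Phi_e(t,\cdot)$ are convex, so $\rho_e\lesssim\delta$ on $[p,p']$.

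Next, if $e$ and $g$ are joined at the pair of labels $\ell$, then

$$\rho_g(p)\lesssim\rho_e(p)+|(a,b)-\ell|. \tag{9}$$

To see this, note that at the parameter of a join, $w(t,\cdot)$ is comparable to the distance from its zero set. For cones this follows from $Y_1\subset Y_0$, and for gates from the separation of $Y_1\setminus Y_0$ from $Y_0$. By (8), when $(a,b)=\ell$, both $\rho_e$ and $\rho_g$ are comparable to the distance of $(x,y)$ from the common section. The Lipschitz property gives (9).

We can now prove (3) for $\rho_0$ in the ball. By symmetry, suppose that $p,p'$ have the same $v$, and that $\rho_e(p),\rho_f(p')\le\delta$. The case $e=f$ has been treated. Since $\rho_0$ is bounded in the ball, we may assume that $\delta$ is small.

The common label $b$ is within $\delta$ of both $b$-shadows, so these shadows meet. By (∗) and convexity, they meet in a single point, the label $b_0$ of a horizontal track $g$. As they are points or segments, $|b-b_0|\lesssim\delta$. If $e\ne g$, then $e$ is vertical and joined to $g$, and the labels of $p$ are within a multiple of $\delta$ of the join. Thus $\rho_g(p)\lesssim\delta$ by (9). Likewise $\rho_g(p')\lesssim\delta$. Therefore $\rho_0\le\rho_g\lesssim\delta$ on $[p,p']$.

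Let $W$ be a ball containing $S$, and set

$$\rho=\min\left\{1,\frac{\rho_0+d(\cdot,W)}{L+1}\right\}.$$

Inequality (3) needs proof only when $\rho<1$ at both ends. These then lie in a fixed ball, where it follows from the above and the convexity of $d(\cdot,W)$. So $\rho$ is a gauge vanishing on $S$.

**Step 8. Proof of (b).** Let $n\notin E$ and $\tau=2^{-n}$, and let $g$ be the output gate. The point $(\tau/2,1/2)$ is at distance at least $\tau/4$ from $Y_0=\frac12Z_{j_1}$. Since

$$\rho_g\ge|x-y|+d(y,Y_0)\ge\max\{d(x,Y_0),d(y,Y_0)\},$$

we have $\rho_g\ge\tau/4$ on both sets named in (b).

It remains to consider tracks $e\ne g$, within the bounded region where $\rho<1$. By (∗), the label $a(\frac12)$ of $g$ lies in no other $a$-shadow. Hence $\rho_e$ is bounded below on $\{u(\tau)\}\times V$ by a positive constant independent of $n$. The same holds on $U\times\{v(\tau)\}$ unless $e$ is joined to $g$. In that case the labels are within $\rho_e$ of the join, and (9) gives $\rho_g\lesssim\rho_e$. This proves (b). ∎

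**Theorem 1.** *Let $0\le\gamma<1$. There are a nonrecursive set $E$, a finite set $S$ of rational points of $R^{10}$, and polynomial maps $p,q:R\to R^{10}$ with rational coefficients, such that the conditions*

$$F(z)=Pz\quad(z\in S),\qquad F(p(\tau))=q(\tau), \tag{10}$$

*with $\tau=2^{-n}$, have a solution $F\in\mathcal C_\gamma$ if $n\notin E$, and have no solution $F\in\mathcal C_0$ if $n\in E$.*

*In particular, no algorithm decides whether finite rational data have a monotone nonexpansive extension to $R^{10}$.*

*Proof.* Take $E,S,p,\rho,c$ from Lemma 3, with $c\le1$. Enlarge $R$ so that $|p(\tau)|\le R$ on $[0,1]$, and take $c_0$ from Lemma 2. Choose a rational number $0<\kappa\le c_0c^8$, and put

$$q(\tau)=Pp(\tau)+\kappa\tau^8(u(\tau),-v(\tau)).$$

If $n\notin E$, Lemma 2 with $\delta=c\tau$ provides a solution. If $n\in E$, Lemmas 1 and 3(a) force $F(p(\tau))=Pp(\tau)\ne q(\tau)$. The last assertion is the case $\gamma=\frac12$. ∎

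The set $S$ is large, but algebraic criteria fail much sooner. The following argument uses the connection between monotone and quasiconformal mappings studied by Kovalev [7].

**Theorem 2.** *The set of triples $((p_i,q_i))_{i=1}^3$ which lie on the graph of a monotone nonexpansive mapping of $R^2$ into itself is not semialgebraic.*

*Proof.* Identify $R^2$ with the complex plane, and replace $(p,q)$ by

$$\zeta=p+iq,\qquad\omega=e^{i\pi/4}(p-iq).$$

Then $\zeta\bar\omega=e^{-i\pi/4}(|p|^2-|q|^2+2i\langle p,q\rangle)$. The two conditions on a graph therefore say that $\Delta\zeta\,\overline{\Delta\omega}$ lies in the closed sector $\Sigma=\{|\arg|\le\pi/4\}$.

For $\tau>1$, let $M(\tau)$ be the supremum of the real $s$ for which the triple $(\zeta,\omega)=(0,0),(1,1),(\tau,s)$ is extendable. We shall show that

$$\tau^K\le M(\tau)\le C\tau^K,\qquad K=3+2\sqrt2.$$

This suffices, since a positive semialgebraic function has a rational exponent of growth.

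The derivative of $f(\zeta)=\zeta|\zeta|^{K-1}$ turns vectors through at most $\arcsin\frac{K-1}{K+1}=\frac\pi4$. As $\Sigma$ is convex, all difference quotients of $f$ lie in $\Sigma$. The map $\zeta\mapsto p=\frac12(\zeta+e^{-i\pi/4}f(\zeta))$ is continuous and strongly monotone, and hence bijective [9]. So $\omega=f(\zeta)$ describes the graph of a monotone nonexpansive mapping. This gives the lower bound.

Conversely, let $F$ be monotone and nonexpansive, and let $0<\theta<1$. On the graph of $\theta F$, both $\zeta$ and $\omega$ are bi-Lipschitz homeomorphisms of the plane as functions of $p$. Thus $\omega=f(\zeta)$, where $f$ is bi-Lipschitz with difference quotients in $\Sigma$. At points of differentiability the circle with center $f_\zeta$ and radius $|f_{\bar\zeta}|$ lies in $\Sigma$. Hence $|f_{\bar\zeta}|\le|f_\zeta|/\sqrt2$, and $f$ is $K$-quasiconformal. Such homeomorphisms of the plane satisfy

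$$\frac{|f(\zeta_2)-f(\zeta_0)|}{|f(\zeta_1)-f(\zeta_0)|}\le C\left(\frac{|\zeta_2-\zeta_0|}{|\zeta_1-\zeta_0|}\right)^K$$

when the ratio on the right is at least 1, with $C$ depending only on $K$ [1, Section 3.10]. Letting $\theta\to1$ gives the upper bound. ∎

## 3. Corollaries

For a nonempty closed interval $J$ with ends $l\le r$, not both infinite, say that $F$ is *of type $J$* if

$$\langle\Delta F-l\Delta p,\ r\Delta p-\Delta F\rangle\ge0.$$

A factor corresponding to an infinite end is to be replaced by $\Delta p$. The types $[\mu,\infty)$, $[-L,L]$, $[0,1/\beta]$ and $[1-2\theta,1]$ express strong monotonicity, the Lipschitz condition, cocoercivity and averagedness. The condition confines $\Delta F$ to a ball or half-space, which grows with $J$.

**Corollary 1.** *Let $d\ge10$, and let $J_1,\dots,J_k$ be such intervals with rational or infinite ends. Let $J$ be their intersection. Consider the problem whether rational values, prescribed at finitely many distinct rational points, extend to a mapping of $R^d$ having all the types $J_i$. This problem is decidable if and only if $J$ is one of the $J_i$ or has at most one point.*

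*Proof.* If $J$ is empty, there are no such mappings. If $J=\{\mu\}$, they are the mappings $\mu I+\text{const}$. If $J$ is one of the $J_i$, only that condition matters. After scaling $F$ and adding a multiple of $I$, the theorem of Kirszbraun or of Debrunner and Flor shows that the test on pairs is sufficient.

In the remaining case $J=[\mu,L]$ with $\mu<L$ finite. Replacing $F$ by $(F-\mu I)/(L-\mu)$, we may take $J=[0,1]$. Some $J_i$ has left end 0 and some has right end 1, so our class is contained in $\mathcal C_0$. For $\gamma$ near 1, each $J_i$ contains $[0,1/\gamma]$ or $[1-1/\gamma,1]$, so our class contains $\mathcal C_\gamma$. Theorem 1 now applies when $d=10$.

For $d>10$, a member of $\mathcal C_\gamma$ on $R^{10}$ extends by $(p,p')\mapsto(F(p),0)$. Conversely, restricting a member of $\mathcal C_0$ to $R^{10}$ and projecting its values gives a member of $\mathcal C_0$. Thus the same data serve. ∎

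The next two corollaries make no reference to algorithms. In both we use Theorem 1 with $\gamma=\frac12$.

**Corollary 2.** *The union of the graphs of all monotone nonexpansive mappings of $R^{10}$ which agree with $P$ on $S$ is not definable in any o-minimal expansion of the real field.*

*Proof.* Otherwise, by the definition of o-minimality [4], the set of $\tau$ for which $(p(\tau),q(\tau))$ belongs to this union would consist of finitely many points and intervals. Then $E$ would be finite or have finite complement. ∎

By the theorems of Tarski [13] and Wilkie [15], this excludes every finite first-order criterion built from polynomials, exponentials and logarithms, with arbitrary real constants and auxiliary variables. Semidefinite programs are a special case.

**Corollary 3.** *For each $m$ there are data of the form (10) which have no monotone nonexpansive extension to $R^{10}$, but can be extended, preserving both inequalities, to any $m$ further points. This holds even if the points are named one at a time.*

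*Proof.* The set of $\tau$ permitting these $m$ successive extensions is semialgebraic, by elimination of quantifiers [13]. It contains $2^{-n}$ for the infinitely many $n\notin E$. Hence it contains an interval $(0,\tau_0)$, and so contains $2^{-n}$ for some $n\in E$. ∎

## 4. Projected Applications

For the worst-case analysis of methods using monotone Lipschitzian operators, these results mean that finite algebraic descriptions of the data must in general be inexact. By Corollary 3, adjoining a bounded number of auxiliary points does not remove the defect. An inexact description may still give the exact bound for a particular method, and it would be useful to know when it does.

Two further questions remain open here. One is whether the extension problem is decidable in dimensions 2 through 9; in dimension 1, piecewise linear interpolation solves it. The other is the cost of solving it when the two inequalities may be violated by a prescribed tolerance.
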